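# CoVaR in heavy-tailed financial networks beyond a single curve of levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Fasen-Hartmann found the asymptotic CoVaR between two heavy-tailed portfolios when its two probability levels $p$ and $\gamma$ follow one curve, which the model dictates. Off that curve their theorem needs a uniform convergence hypothesis. We remove this hypothesis for networks of nonnegative regularly varying assets. We assume that no asset concentrates at a high level given the others, that the pairwise joint tails are regular, and that the weights have enough moments. The conditional tail of the network is then asymptotic to that of an explicit max-linear model, even when the two thresholds have different orders. For tail-equivalent assets this gives exact CoVaR asymptotics in two families. For Marshall–Olkin copulas with positive individual rates they hold however $p$ and $\gamma$ tend to zero. For nondegenerate Gaussian copulas they hold when $p=\gamma^{\beta+o(1)}$ with $\beta>0$, subject to a lower bound on $\beta$ if all cross-correlations are negative. The Gaussian CoVaR has a phase transition, located at correlation $1/\sqrt2$ when $p=\gamma$. Among these levels we determine, for disjoint Pareto-tailed portfolios, exactly where the earlier formula is valid. In particular, its uniform convergence hypothesis fails for every nonzero correlation.

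*AMS subject classifications:* 62G32, 91G45, 91G70, 60G70.

*Keywords:* bipartite graph, CoVaR, Gaussian copula, heavy tails, Marshall–Olkin copula, risk contagion.

## 1. Introduction

A supervisor who asks how much one bank may lose when another is in distress has to choose two probabilities. One defines distress, and the other sets the confidence with which the loss is covered. These are policy choices, and it is common to make them equal [8]. An asymptotic formula for contagion is therefore most useful if it leaves them free.

We work in the bipartite bank–asset model of [9, 5]. The asset losses form a random vector $\boldsymbol Z\in\mathbb R_+^d$. The holdings of two banks are the rows $\boldsymbol a=(a_i)$ and $\boldsymbol b=(b_j)$ of a random matrix $\boldsymbol A\in\mathbb R_+^{2\times d}$, independent of $\boldsymbol Z$. Their losses are
$$X_1=\sum_i a_iZ_i,\qquad X_2=\sum_j b_jZ_j .$$
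With $\mathrm{VaR}_\gamma(Y)=\inf\{y:\mathbb P(Y>y)\le\gamma\}$, contagion is measured by the following version [8] of the CoVaR of [1]:
$$\mathrm{CoVaR}_{p|\gamma}(Y_1|Y_2)=\inf\{x:\mathbb P(Y_1>x\mid Y_2>\mathrm{VaR}_\gamma(Y_2))\le p\}.$$

Our starting point is Theorem 3.1 of Das and Fasen-Hartmann [5]. Under regular variation on the quadrant and on its interior, it gives
$$\mathrm{CoVaR}_{p|\gamma}(Y_1|Y_2)\sim \mathrm{VaR}_\gamma(Y_1)\,h^{-1}\big(p/p_0(\gamma)\big),\qquad\gamma\downarrow0. \tag{1.1}$$
Here $h$ is a limit function, and $p_0(\gamma)$ has the order of $\mathbb P(Y_1>\mathrm{VaR}_\gamma(Y_1)\mid Y_2>\mathrm{VaR}_\gamma(Y_2))$. Case (a) of that theorem requires $p\asymp p_0(\gamma)$, and the network results of [5] lie on this curve. Cases (b) and (c) allow other levels, but their hypothesis is a uniform version of (1.1) itself. It is checked in [5] for two bivariate Marshall–Olkin copulas under a condition on the margins. For the Gaussian copula it is left open, with the suspicion that it fails [5, Remark 3.15].

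Other asymptotic work on CoVaR concerns a single pair of risks. Nolde, Zhou and Zhou [13] treat tail-dependent pairs, and Li and Joe [12] use tail expansions of copulas. Wang, Liu and Li [17] treat $p=\gamma$ under asymptotic independence when the diagonal expansion has a polynomial remainder; see also Zhong [18]. The idea of letting thresholds grow at different polynomial rates is taken from Wadsworth and Tawn [16]. For two sums, Konstantinides and Passalidis [10, 11] show that the joint tail is asymptotic to the sum of the pairwise joint tails when three simultaneous exceedances are negligible. In Gaussian networks that conclusion can be false (Remark 4.3).

In this paper we compare the network with its max-linear counterpart, which keeps the simultaneous exceedances. This gives a version of (1.1) in which $\mathrm{VaR}_\gamma$ is replaced by a freely chosen scale (Theorem 3.1). Under a standard positive dependence condition it gives results at all vanishing levels (Theorem 3.2). For instance, take Pareto-tailed assets with a Gaussian copula and bounded weights, and let $\rho$ be the largest correlation between the two portfolios' assets. We find, with explicit constants,
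$$\mathrm{CoVaR}_{\gamma|\gamma}(X_1|X_2)^\alpha\sim\begin{cases}C\,\gamma^{-1-2\rho\sqrt{1-\rho^2}}\,(\log\frac1\gamma)^{-\rho\sqrt{1-\rho^2}},&|\rho|<1/\sqrt2,\\[2pt] C'\,\gamma^{-2},&\rho\ge1/\sqrt2 ,\end{cases}$$
where $\alpha$ is the tail index. A formal use of (1.1) would give the power $\gamma^{-1-2\rho}$ instead.

Section 2 introduces our conditions and verifies them for Gaussian and Marshall–Olkin copulas. Section 3 contains the general results, and Section 4 the explicit formulas. Section 5 concludes. The proofs are in the appendices.

### Notations

We write $\overline F=1-F$, and $\mathcal{RV}_{-\alpha}$ for the functions regularly varying at infinity with index $-\alpha$. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. The vector $\boldsymbol Z_{-k}$ is $\boldsymbol Z$ without its $k$-th component. The largest entry of $\boldsymbol A$ is $\|\boldsymbol A\|$, and $\mathbb P_{\boldsymbol A}$ is probability conditional on $\boldsymbol A$. We put $\mathbb E[Y;B]=\mathbb E[Y\mathbf 1_B]$ and $T=\log(1/\gamma)$. The standard normal density and tail are $\varphi$ and $\overline\Phi$. Limits are taken along arbitrary sequences, whose index is often suppressed.

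## 2. Multivariate heavy tails at two scales

### 2.1. Preliminaries: diffuseness and regularity

Throughout, the margins $F_j$ of $\boldsymbol Z$ are continuous with $\overline F_j\in\mathcal{RV}_{-\alpha_j}$, $\alpha_j>0$, and $\boldsymbol A$ almost surely has no zero row. Put $\bar\alpha=\max_j\alpha_j$. The assets are *tail equivalent* if $\overline F_j\sim\tau_j\overline F$ for some $\overline F\in\mathcal{RV}_{-\alpha}$ and constants $\tau_j>0$. We assume this only where stated. Define
$$\mathcal E=\{(i,j):\mathbb P(a_ib_j>0)>0\},\qquad H_{ij}(x,y)=\mathbb P(Z_i>x,Z_j>y),\qquad H=\sum_{(i,j)\in\mathcal E}H_{ij}.$$
The portfolios are *disjoint* if $\mathcal E$ contains no pair $(i,i)$. We write $H_{ij}(x,y)=\widehat C_{ij}(\overline F_i(x),\overline F_j(y))$, where $\widehat C_{ij}$ is the survival copula.

**Definition 2.1.** The vector $\boldsymbol Z$ is *diffuse* if, for every $k$,
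$$\operatorname{ess\,sup}\mathbb P(x<Z_k\le2x\mid\boldsymbol Z_{-k})\to0,\qquad x\to\infty .$$

Thus the other assets may force $Z_k$ to be large, but they cannot fix its size up to a bounded factor. Covering an interval by dyadic ones shows that, for $0<c_1<c_2$,
$$\mathbb P(B\cap\{c_1x<Z_k\le c_2x\})\le o(1)\,\mathbb P(B)\quad\text{uniformly in }B\in\sigma(\boldsymbol Z_{-k}). \tag{2.1}$$

**Definition 2.2.** A sequence $(x_n,y_n)$ with $x_n,y_n\to\infty$ is *$\nu$-regular* if the following hold.

(R1) There are $C,n_0$ such that $H(x_n/c,y_n/c)\le Cc^\nu H(x_n,y_n)$ for all $c\ge1$ and $n\ge n_0$.

(R2) For all $\xi,\zeta>0$, we have $H(\xi x_n,\zeta y_n)>0$ for large $n$, and
$$\lim_{\lambda\downarrow1}\limsup_{n\to\infty}\frac{H(\xi x_n/\lambda,\zeta y_n/\lambda)}{H(\lambda\xi x_n,\lambda\zeta y_n)}=1 .$$

Condition (R2) is a sequential form of the bivariate consistent variation of [10]. For a regular sequence,
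$$H(\xi x_n,\zeta y_n)\asymp H(x_n,y_n)\quad\text{for all }\xi,\zeta>0. \tag{2.2}$$
The upper bound follows from (R1). For the lower bound, cover $[1,\max(1,\xi,\zeta)]$ by finitely many intervals $(c/\lambda,c\lambda)$ for which the limit superior in (R2), taken at $(c,c)$, is finite.

A pair $(i,j)$ is *right tail increasing* (RTI; see [7]) if $\widehat C_{ij}(u,v)/(uv)$ is nonincreasing in each argument. Such a pair satisfies $\widehat C_{ij}(u,v)\ge uv$. Every pair $(i,i)$ is RTI.

**Proposition 2.3.** *If all pairs in $\mathcal E$ are RTI, then every sequence with $x_n,y_n\to\infty$ is $\nu$-regular for every $\nu>2\bar\alpha$.*

### 2.2. The Gaussian copula

Let $Z_j=F_j^{\leftarrow}(\Phi(G_j))$, where $\boldsymbol G$ is centred normal with unit variances and positive definite correlation matrix $(\rho_{ij})$. Put
$$\rho=\max_{(i,j)\in\mathcal E}\rho_{ij}\in(-1,1],\qquad\sigma=\sqrt{1-\rho^2}. \tag{2.3}$$
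The portfolios are disjoint exactly when $\rho<1$.

**Proposition 2.4.** *The vector $\boldsymbol Z$ is diffuse, and pairs with $\rho_{ij}\ge0$ are RTI. If the assets are tail equivalent and $x_n,y_n\to\infty$, then also:*

*(a) for $\rho\ge0$, the sequence $(x_n,y_n)$ is $\nu$-regular for every $\nu>2\alpha$;*

*(b) for $\rho<0$, it is $\nu$-regular for some $\nu$, provided that $\log x_n\asymp\log y_n$.*

### 2.3. The Marshall–Olkin copula

For nonempty $S\subseteq\{1,\dots,d\}$, let $E_S$ be independent exponential variables with rates $\lambda_S\ge0$, where rate zero means $E_S=\infty$. We assume $\lambda_{\{k\}}>0$ for every $k$. Put $\Lambda_j=\sum_{S\ni j}\lambda_S$ and
$$Z_j=F_j^\leftarrow\big(1-\exp(-\Lambda_j\min_{S\ni j}E_S)\big).$$
This is the Marshall–Olkin model of [5], with general rates. For $i\ne j$,
$$\widehat C_{ij}(u,v)=\min\{uv^{1-\eta_{ji}},\,u^{1-\eta_{ij}}v\},\qquad\eta_{ij}=\Lambda_i^{-1}\sum_{S\ni i,j}\lambda_S<1. \tag{2.4}$$
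Hence all pairs are RTI. Since $E_{\{k\}}$ is independent of $\boldsymbol Z_{-k}$, we have
$$\mathbb P(Z_k>x\mid\boldsymbol Z_{-k})\le\overline F_k(x)^{\lambda_{\{k\}}/\Lambda_k}, \tag{2.5}$$
so $\boldsymbol Z$ is diffuse.

## 3. Measuring CoVaR

Let $M_1=\max_ia_iZ_i$, $M_2=\max_jb_jZ_j$ and $y_\gamma=\mathrm{VaR}_\gamma(M_2)$. Both maxima have continuous distributions. If $F_{\boldsymbol Z}$ is the distribution function of $\boldsymbol Z$, then
$$\Psi_\gamma(x):=\mathbb P(M_1>x\mid M_2>y_\gamma)=\frac1\gamma\,\mathbb E\Big[1-F_{\boldsymbol Z}\Big(\frac x{\boldsymbol a}\Big)-F_{\boldsymbol Z}\Big(\frac{y_\gamma}{\boldsymbol b}\Big)+F_{\boldsymbol Z}\Big(\frac x{\boldsymbol a}\wedge\frac{y_\gamma}{\boldsymbol b}\Big)\Big],$$
with componentwise operations and $x/0=\infty$. Thus $\Psi_\gamma$ involves no convolution. The results of this section are proved in Appendix B.

**Theorem 3.1.** *Let $\boldsymbol Z$ be diffuse, let $\gamma_n\to0$, and put $y_n=y_{\gamma_n}$. Let $x_n\to\infty$ be any sequence such that $(x_n,y_n)$ is $\nu$-regular, where $\nu>\bar\alpha$ and $\mathbb E\|\boldsymbol A\|^\nu<\infty$. Let $p_n\in(0,1)$.*

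*(a) For every $\xi>0$,*
$$\mathbb P(X_1>\xi x_n\mid X_2>\mathrm{VaR}_{\gamma_n}(X_2))\sim\Psi_{\gamma_n}(\xi x_n)\asymp H(x_n,y_n)/\gamma_n .$$

*(b) Suppose that, for every $\lambda>1$,*
$$\limsup_n\frac{\Psi_{\gamma_n}(\lambda x_n)}{p_n}<1<\liminf_n\frac{\Psi_{\gamma_n}(x_n/\lambda)}{p_n}. \tag{3.1}$$
*Then $\mathrm{CoVaR}_{p_n|\gamma_n}(X_1|X_2)\sim x_n$.*

*(c) Suppose that the portfolios are disjoint and that, for $(i,j)\in\mathcal E$ and $\xi,\zeta>0$,*
$$H_{ij}(\xi x_n,\zeta y_n)/H(x_n,y_n)\to h_{ij}(\xi,\zeta),$$
*where $h_{ij}\to0$ as either argument tends to infinity. Assume that*
$$h(\xi)=\sum_{(i,j)\in\mathcal E}\mathbb E\big[h_{ij}(\xi/a_i,1/b_j);\,a_ib_j>0\big]$$
*is a decreasing bijection from some $(\xi_0,\infty)$ onto $(0,h_0)$, with $\xi_0\ge0$ and $h_0\le\infty$. If $v_n=p_n\gamma_n/H(x_n,y_n)$ stays in a compact subset of $(0,h_0)$, then*
$$\mathrm{CoVaR}_{p_n|\gamma_n}(X_1|X_2)\sim x_n\,h^{-1}(v_n).$$

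With $x_n=\mathrm{VaR}_{\gamma_n}(X_1)$, part (c) is formula (1.1). Other choices of $x_n$ reach other levels. As in [5], quantiles are obtained from tails by monotone inversion, and the new ingredient is part (a). For RTI pairs, no asymptotic hypothesis on the joint tails remains to be checked.

**Theorem 3.2.** *Let $\boldsymbol Z$ be diffuse, let all pairs in $\mathcal E$ be RTI, and let $\mathbb E\|\boldsymbol A\|^\nu<\infty$ for some $\nu>2\bar\alpha$. Put $x^*(p,\gamma)=\inf\{x:\Psi_\gamma(x)\le p\}$.*

*(a) As $\max(p,\gamma)\to0$, with no relation between $p$ and $\gamma$,*
$$\mathbb P\big(X_1>x^*(p,\gamma)\mid X_2>\mathrm{VaR}_\gamma(X_2)\big)\sim p .$$

*(b) Suppose also that the portfolios are disjoint and that, for some $\eta>0$, the ratio $\widehat C_{ij}(u,v)/u^\eta$ is nondecreasing in $u$ for small $u,v$ and all $(i,j)\in\mathcal E$. Then*
$$\mathrm{CoVaR}_{p|\gamma}(X_1|X_2)\sim x^*(p,\gamma),\qquad\max(p,\gamma)\to0 .$$

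*(c) Without the extra assumptions of (b), for $0<\beta_1<\beta_2<\infty$,*
$$\int_{\beta_1}^{\beta_2}\Big|\log\frac{\mathrm{CoVaR}_{\gamma^\beta|\gamma}(X_1|X_2)}{x^*(\gamma^\beta,\gamma)}\Big|\,d\beta\to0,\qquad\gamma\downarrow0 .$$

**Remark 3.3.** The proofs use only the inequalities $M_1\le X_1\le\sum_ia_iZ_i$ and $M_2\le X_2\le\sum_jb_jZ_j$. The results therefore hold for any losses between these bounds. An example is the largest loss among several banks, studied in [5, Section 4.3], where $b_j$ is taken to be their largest holding of asset $j$.

The next example shows that diffuseness cannot be dropped from Theorem 3.1. It also shows that the diagonal limits behind (1.1) do not determine the CoVaR at other levels.

**Example 3.4.** Let $N_1,N_2,Z_3$ be independent with tail $x^{-\alpha}$, $x\ge1$. Put $Z_i=\max(N_i,Z_3^{1/3})$ for $i=1,2$, and let $X_1=Z_1+Z_2$ and $X_2=Z_3$. Just as for independent assets, $\overline F_i(x)\sim x^{-\alpha}$ and $H_{ij}(\xi x,\zeta x)\sim(\xi\zeta x^2)^{-\alpha}$ for $i\ne j$.

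Take $p=\gamma^\beta$ with $0<\beta<1/2$, and put $x=(p\gamma)^{-1/(3\alpha)}$. For every $\xi>0$ and small $\gamma$,
$$\mathbb P(Z_3^{1/3}>\xi x\mid Z_3>y_\gamma)=\xi^{-3\alpha}p,\qquad\mathbb P(N_i>\xi x)=o(p).$$
Hence (3.1) holds and $H(\xi x,\zeta y_\gamma)\sim2\xi^{-3\alpha}p\gamma$. Together with the bound $H(x',y')\le2x'^{-3\alpha}+2(x'y')^{-\alpha}$, this shows that $(x,y_\gamma)$ is $3\alpha$-regular. Nevertheless, $0\le X_1-2Z_3^{1/3}\le N_1+N_2$ gives $\mathrm{CoVaR}_{p|\gamma}(X_1|X_2)\sim2x$. Independent assets would give $(2/p)^{1/\alpha}=o(x)$.

## 4. Risk contagion under Gaussian and Marshall–Olkin dependence

In this section the assets are tail equivalent. The shares of the assets in the two marginal tails are
$$W_i=\frac{\tau_ia_i^\alpha}{\sum_k\tau_k\mathbb E[a_k^\alpha]},\qquad V_j=\frac{\tau_jb_j^\alpha}{\sum_k\tau_k\mathbb E[b_k^\alpha]} .$$
Each result gives a level $u=u(p,\gamma)$ such that
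$$\mathrm{CoVaR}_{p|\gamma}(X_1|X_2)\sim\mathrm{VaR}_u(X_1). \tag{4.1}$$
If $\overline F(x)\sim x^{-\alpha}$, the right-hand side is asymptotic to $(\sum_k\tau_k\mathbb E[a_k^\alpha]/u)^{1/\alpha}$. The proofs are in Appendix C.

### 4.1. Gaussian dependence

**Theorem 4.1.** *Consider the model of Section 2.2, with $\rho,\sigma$ as in (2.3). Let $\gamma\to0$ and $\log p/\log\gamma\to\beta\in(0,\infty]$. If $\rho\ge0$, assume that $\mathbb E\|\boldsymbol A\|^\nu<\infty$ for some $\nu>2\alpha$. If $\rho<0$, assume that $\|\boldsymbol A\|$ has all moments and that $\rho^2/\sigma^2<\beta<\infty$. Put*
$$t=\overline\Phi^{-1}(\gamma),\qquad z=\overline\Phi^{-1}(p),\qquad\Delta=\sigma t-\rho z .$$

*(a) If $\Delta\to\infty$, then (4.1) holds with*
$$u=\overline\Phi\Big(\rho t+\sigma\,\overline\Phi^{-1}\Big(\frac{\Delta\,p}{\sigma Kt}\Big)\Big),\qquad K=\sum_{(i,j)\in\mathcal E:\,\rho_{ij}=\rho}\mathbb E\big[W_i^{\theta_1}V_j^{\theta_2};\,a_ib_j>0\big].$$
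*Here $\theta_1=\theta_2=1$ if $\rho=0$, and otherwise*
$$\theta_1=\frac{\sqrt\beta}{\sigma(\rho+\sigma\sqrt\beta)},\qquad\theta_2=1-\frac{\rho\sqrt\beta}\sigma .$$

*(b) If $\Delta$ is bounded above, then (4.1) holds with $u=p\gamma/\Omega$, where*
$$\Omega=\sum_i\mathbb E\Big[W_i\,\mathbb P_{\boldsymbol A}\Big(\max_{j:\,b_j>0}G_j>t\,\Big|\,G_i=\overline\Phi^{-1}(p\gamma)\Big)\Big].$$
*Moreover, $\Omega\le1$ and $\liminf\Omega>0$.*

Every sequence of levels in the theorem has a subsequence that falls under (a) or (b), so the transition between the two phases is covered as well. Overlapping portfolios always fall under (b). The expression in (a) is the familiar conditional quantile of a bivariate normal law, evaluated at a corrected level. For power levels both phases have closed forms.

**Corollary 4.2.** *In Theorem 4.1 let $p=\upsilon\gamma^\beta$ with $\upsilon,\beta\in(0,\infty)$. Put $r=\rho+\sigma\sqrt\beta$ and $\rho_\beta=(1+\beta)^{-1/2}$.*

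*(a) If $\rho<\rho_\beta$, then (4.1) holds with*
$$u=\frac1r\Big(\frac{\upsilon\theta_2\sqrt\beta}K\Big)^{1/\theta_1}\gamma^{r^2}\,(4\pi T)^{\rho\sigma(1+\beta)/(2\sqrt\beta)} .$$

*(b) If $\rho\ge\rho_\beta$, then (4.1) holds with $u=\upsilon\gamma^{1+\beta}/\sum_i\mathbb E[W_i\pi_i]$. Here, with $\rho_i^\vee=\max_{j:\,b_j>0}\rho_{ij}$,*
$$\pi_i=\begin{cases}1,&\rho_i^\vee>\rho_\beta,\\ \mathbb P_{\boldsymbol A}\big(G_j>\rho_\beta G_i\text{ for some }j\text{ with }b_j>0,\ \rho_{ij}=\rho_\beta\big),&\rho_i^\vee=\rho_\beta,\\ 0,&\rho_i^\vee<\rho_\beta.\end{cases}$$

**Remark 4.3.**

(a) In phase (b) the CoVaR has the order of $\mathrm{VaR}_{p\gamma}(X_1)$, as for comonotone losses, even if $X_1$ and $X_2$ are asymptotically independent. The constant then involves every asset with $\rho_i^\vee\ge\rho_\beta$, and not only the most correlated pairs.

(b) The maxima in Theorem 3.1 cannot be replaced by a sum over pairs. Let $X_1=Z_1$, $X_2=Z_2+Z_3$ and $\rho_{12}=\rho_{13}>\rho_\beta$. At the thresholds $x,y$ of Corollary 4.2(b), the joint tail of $(X_1,X_2)$ is asymptotic to $\overline F_1(x)$, whereas $H_{12}(x,y)+H_{13}(x,y)\sim2\overline F_1(x)$.

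We can now say when (1.1) is correct. In the Gaussian model it reads
$$\mathrm{CoVaR}_{p|\gamma}(X_1|X_2)\sim\mathrm{VaR}_\gamma(X_1)\,(p/p_0)^{-(1+\rho)/\alpha}, \tag{4.2}$$
where $p_0=\mathbb P(X_1>\mathrm{VaR}_\gamma(X_1)\mid X_2>\mathrm{VaR}_\gamma(X_2))$. Propositions 3.14 and 4.15 of [5] establish it for levels with $p/p_0$ converging to a positive constant.

**Corollary 4.4.** *In Theorem 4.1 let $\overline F(x)\sim x^{-\alpha}$, $0<|\rho|<1$ and $\beta<\infty$. Put $\ell=\log(p/p_0)$. Then (4.2) holds if and only if $\ell=o(\sqrt T)$. Whenever $\ell=o(T)$, the logarithm of the ratio of its left side to its right side is*
$$-(1+o(1))\frac{\rho(1+\rho)^2}{4\alpha(1-\rho)}\,\frac{\ell^2}T+o(1).$$

Take $d=2$, $\boldsymbol A$ the identity and $\ell=\pm\sqrt T$. It follows that neither of the uniform convergence conditions in [5, Theorem 3.1(b),(c)] holds for a Pareto-tailed Gaussian pair with $\rho\neq0$.

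### 4.2. Marshall–Olkin dependence

We use (2.4) as the definition of $\widehat C_{ij}(u,v)$ for all $u,v\ge0$.

**Proposition 4.5.** *Consider the model of Section 2.3, with $\mathbb E\|\boldsymbol A\|^\nu<\infty$ for some $\nu>2\alpha$. Then (4.1) holds as $\max(p,\gamma)\to0$, with $u$ given as follows.*

*(a) For disjoint portfolios, $u$ is the unique solution of*
$$\sum_{(i,j)\in\mathcal E}\mathbb E\big[\widehat C_{ij}(W_iu,V_j\gamma)\big]=p\gamma .$$

*(b) Otherwise, $u=p\gamma/\sum_i\mathbb E[W_i;\,b_i>0]$.*

**Remark 4.6.** In (a) the left-hand side has the order of $\sum_{\mathcal E}\widehat C_{ij}(u,\gamma)$. For $p=\gamma^\beta$ this gives $u\asymp\gamma^\kappa$, where
$$\kappa=\max_{(i,j)\in\mathcal E}\min\{\beta/(1-\eta_{ij}),\,\beta+\eta_{ji}\}.$$
The Extreme CoVaR Index of [5] is the reciprocal of the $\beta$ at which $\kappa=1$. It therefore equals $1/(1-\max_{\mathcal E}\min(\eta_{ij},\eta_{ji}))$. For the two rate families of [5, Proposition 4.13] this returns $2$ and $2+2/d$.

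## 5. Conclusion

We have obtained two kinds of results on the CoVaR away from the curve $p\asymp p_0(\gamma)$.

(i) For diffuse assets with regular pairwise tails, the conditional tail of a linear network can be computed from the max-linear network.

(ii) For tail-equivalent Gaussian and Marshall–Olkin networks, this reduction gives exact CoVaR asymptotics at the levels specified in Section 4.

Some cases remain outside these results. Diffuseness excludes asymptotically dependent assets, although it allows shared holdings. Our moment conditions on $\boldsymbol A$ are in general stronger than those that [5] needs on its curve. For Gaussian networks we have not found the exact order of the CoVaR when $\beta=0$, nor when $\rho<0$ and $\beta\notin(\rho^2/\sigma^2,\infty)$.

## Appendix A: Proofs of Section 2

We use Potter's bound [2, Theorem 1.5.6] in the following form. For $\varepsilon>0$ there are $C,x_0$ such that
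$$\overline F_j(x/c)\le Cc^{\alpha_j+\varepsilon}\,\overline F_j(x),\qquad c\ge1,\ x\ge x_0. \tag{A.1}$$
The range $x/c<x_0$ is included because $\overline F_j\le1$.

*Proof of Proposition 2.3.* For $x'\le x$ and $y'\le y$, the RTI property gives
$$1\le\frac{H_{ij}(x',y')}{H_{ij}(x,y)}\le\frac{\overline F_i(x')\,\overline F_j(y')}{\overline F_i(x)\,\overline F_j(y)}. \tag{A.2}$$
Now (A.1) gives (R1), and the limit superior in (R2) is at most $\lambda^{4\bar\alpha}$. ∎

Mills' ratio $\overline\Phi(s)\sim\varphi(s)/s$ shows that, for $s\to\infty$ and $w>0$,
$$\overline\Phi(s')\sim w\,\overline\Phi(s)\quad\Longrightarrow\quad s'=s-(\log w+o(1))/s. \tag{A.3}$$
Let $\varphi_\rho$ and $\overline\Phi_\rho$ be the density and joint tail of a standard normal pair with correlation $\rho$. The first relation in the next lemma is Savage's approximation [15]. For its use with unequal power thresholds, see [16, 4].

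**Lemma A.1.** *Let $|\rho|<1$ and $s,t\to\infty$. Put $l_1=(s-\rho t)/\sigma^2$ and $l_2=(t-\rho s)/\sigma^2$. Suppose that $l_1,l_2\to\infty$, $l_1/s\to\theta_1<\infty$ and $l_2/t\to\theta_2<\infty$.*

*(a) We have*
$$\overline\Phi_\rho(s,t)\sim\frac{\varphi_\rho(s,t)}{l_1l_2}\sim\frac t{l_2}\,\overline\Phi(t)\,\overline\Phi(\sigma l_1).$$
*Given that the pair exceeds $(s,t)$, both overshoots tend to zero in probability.*

*(b) Let $\overline\Phi(s')\sim w\overline\Phi(s)$ and $\overline\Phi(t')\sim v\overline\Phi(t)$ with $w,v>0$. Then $\overline\Phi_{\rho'}(s',t')/\overline\Phi_\rho(s,t)$ tends to $w^{\theta_1}v^{\theta_2}$ if $\rho'=\rho$, and to $0$ if $-1<\rho'<\rho$.*

*Proof.* With the positive definite form $q(e,f)=(e^2-2\rho ef+f^2)/(2\sigma^2)$,
$$\varphi_\rho(s+e,t+f)=\varphi_\rho(s,t)\exp\{-l_1e-l_2f-q(e,f)\}. \tag{A.4}$$
Integrate over $e,f>0$ and rescale by $l_1,l_2$. Dominated convergence gives the first relation in (a) and the claim on the overshoots. The same computation shows that $\overline\Phi_\rho\le\varphi_\rho/(l_1l_2)$ whenever $l_1,l_2>0$. The second relation follows from $\varphi_\rho(s,t)=\varphi(t)\varphi(\sigma l_1)/\sigma$.

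For $\rho'=\rho$, part (b) follows from (a), (A.3) and (A.4). For $\varrho\le\rho$, Plackett's identity $\partial_\varrho\overline\Phi_\varrho=\varphi_\varrho$ [14] and the upper bound just noted give
$$\partial_\varrho\log\overline\Phi_\varrho(s',t')\ge\frac{(s'-\varrho t')(t'-\varrho s')}{(1-\varrho^2)^2}\ge(s'-\rho t')(t'-\rho s')\to\infty .$$
Integrating over $[\rho',\rho]$ completes the proof. ∎

*Proof of Proposition 2.4.* The event $\{x<Z_k\le2x\}$ confines $G_k$ to an interval whose length tends to zero, by (A.3). Given $\boldsymbol G_{-k}$, the variable $G_k$ is normal with a fixed positive variance. Hence $\boldsymbol Z$ is diffuse.

For $i\ne j$, $u=\overline\Phi(s)$ and $v=\overline\Phi(t)$,
$$\partial_u\widehat C_{ij}(u,v)=\overline\Phi\Big((t-\rho_{ij}s)\big/\sqrt{1-\rho_{ij}^2}\Big). \tag{A.5}$$
If $\rho_{ij}\ge0$, this is nonincreasing in $u$, and so is $\widehat C_{ij}(u,v)/u$. By symmetry the pair is RTI.

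(a) Pairs with $\rho_{ij}\ge0$ satisfy (A.2). At least one such pair lies in $\mathcal E$, so $\overline F(x)\overline F(y)=O(H(x,y))$. If $\rho_{ij}<0$, Plackett's identity gives $\widehat C_{ij}(u,v)\le uv$. With (A.1) this proves (R1).

For such a pair and $u,v\le1/2$, (A.5) gives $\partial_u\widehat C_{ij}\le v$, and similarly $\partial_v\widehat C_{ij}\le u$. The increment of $H_{ij}$ between the two points in (R2) is therefore at most that of $\overline F_i\overline F_j$. This is at most a constant times $(\lambda^{4\alpha}-1+o(1))H(\lambda\xi x_n,\lambda\zeta y_n)$, which proves (R2).

(b) Let $x,y\to\infty$ with $1/L\le\log x/\log y\le L$. Put $s=\overline\Phi^{-1}(\overline F(x))$ and $t=\overline\Phi^{-1}(\overline F(y))$. Then $s\asymp t$, and Lemma A.1 applies along any subsequence on which $s/t$ converges. It gives
$$H(\xi x,\zeta y)/H(x,y)\to\xi^{-\alpha\theta_1}\zeta^{-\alpha\theta_2},$$
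with $\theta_1,\theta_2$ bounded in terms of $L$ and $\rho$. This proves (R2). It also shows that $H(x/2,y/2)\le C_LH(x,y)$ for all large $x,y$ in this region.

Put $m_n=\min(x_n,y_n)$. For $c\le\sqrt{m_n}$, the points $(x_n/c,y_n/c)$ stay in one such region, and iteration gives (R1) for these $c$. Lemma A.1(a) gives $H(x_n,y_n)\ge m_n^{-N}$ for some $N$ and large $n$. Hence, for $c>\sqrt{m_n}$,
$$H(x_n/c,y_n/c)\le d^2\le d^2c^{2N}H(x_n,y_n).\qquad∎$$

## Appendix B: Proofs of Section 3

We start from the usual single-big-jump decomposition (cf. [6]), and integrate over the weights as in Breiman's lemma [3]. For $\lambda>1$ and $\varepsilon=(1-1/\lambda)/d$,
$$\{X_1>x,\ M_1\le x/\lambda\}\subseteq\bigcup_{i\ne k}\{\varepsilon x<a_iZ_i\le x,\ \varepsilon x<a_kZ_k\le x\}. \tag{B.1}$$
Indeed, on the left-hand event the terms other than the largest sum to more than $d\varepsilon x$. Whenever we fix $\boldsymbol A$, we discard the null set on which $a_ib_j>0$ for some $(i,j)\notin\mathcal E$.

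**Lemma B.1.** *Let $\boldsymbol Z$ be diffuse and let $\mathbb E\|\boldsymbol A\|^\nu<\infty$ for some $\nu>\bar\alpha$. Then*
$$\mathbb P(X_1>x)\sim\mathbb P(M_1>x)\sim S(x):=\sum_i\mathbb E[a_i^{\alpha_i}]\,\overline F_i(x),$$
*and likewise for the second portfolio. In particular, for $k=1,2$, we have $\mathrm{VaR}_\gamma(X_k)\sim\mathrm{VaR}_\gamma(M_k)$ and $\mathbb P(X_k>\mathrm{VaR}_\gamma(X_k))\sim\gamma$.*

*Proof.* Fix $\boldsymbol A$, and let $i\ne k$ with $a_i,a_k>0$. By (2.1), for $L>\varepsilon>0$,
$$\mathbb P_{\boldsymbol A}(a_iZ_i>\varepsilon x,\,a_kZ_k>\varepsilon x)\le o(1)\overline F_i(\varepsilon x/a_i)+\overline F_k(Lx/a_k).$$
Letting $x\to\infty$ and then $L\to\infty$, we get
$$\mathbb P_{\boldsymbol A}(a_iZ_i>\varepsilon x,\,a_kZ_k>\varepsilon x)=o(S(x)). \tag{B.2}$$
The Bonferroni inequalities give $\mathbb P_{\boldsymbol A}(M_1>x)=\sum_ia_i^{\alpha_i}\overline F_i(x)+o(S(x))$. By (B.1) and (B.2), on letting $\lambda\downarrow1$, the same holds for $X_1$. Both probabilities are at most $C(1\vee\|\boldsymbol A\|)^\nu S(x)$ by (A.1), so dominated convergence applies. The last assertions follow because $S$ is regularly varying with negative index. ∎

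*Proof of Theorem 3.1.* Write $x=x_n$, $y=y_n$, $H_n=H(x,y)$ and $y'=\mathrm{VaR}_\gamma(X_2)$. By Lemma B.1, $y'\sim y$.

(a) Fix $\boldsymbol A$ and put $Q(\lambda)=\mathbb P_{\boldsymbol A}(M_1>\xi x/\lambda,\,M_2>y/\lambda)$.

*Step 1: two comparable terms are negligible.* Let $\lambda>1$, and consider the event $\{X_1>\xi x,\,X_2>y',\,M_1\le\xi x/\lambda\}$. By (B.1), on this event there are $i\ne k$ with $a_iZ_i,a_kZ_k\in(\varepsilon\xi x,\xi x]$. There is also $j$ with $b_jZ_j>y'/d$. At least one of $i,k$ differs from $j$, say $k$. By (2.1) and (2.2), each such configuration has probability at most
$$o(1)\,H_{ij}\big(\varepsilon\xi x/a_i,\ y'/(db_j)\big)=o(H_n).$$
The same argument applies with the portfolios interchanged. Since $y/\lambda\le y'\le\lambda y$ eventually,
$$Q(\lambda^{-2})\le\mathbb P_{\boldsymbol A}(X_1>\xi x,X_2>y')\le Q(\lambda^2)+o(H_n).$$

*Step 2: the boundary is negligible.* A difference of unions is contained in the union of the differences. Hence
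$$Q(\lambda^2)-Q(\lambda^{-2})\le\sum_{a_ib_j>0}\Big[H_{ij}\Big(\frac{\xi x}{\lambda^2a_i},\frac y{\lambda^2b_j}\Big)-H_{ij}\Big(\frac{\lambda^2\xi x}{a_i},\frac{\lambda^2y}{b_j}\Big)\Big].$$
Each bracket is at most the corresponding difference of $H$. By (R2) and (2.2), the limit superior of the sum divided by $H_n$ tends to zero as $\lambda\downarrow1$. Therefore
$$\mathbb P_{\boldsymbol A}(X_1>\xi x,X_2>y')-Q(1)=o(H_n).$$

*Step 3: integration over $\boldsymbol A$.* For large $n$, both terms of this difference are at most
$$H\Big(\frac{\xi x}{d\|\boldsymbol A\|},\frac y{2d\|\boldsymbol A\|}\Big)\le C(1\vee\|\boldsymbol A\|)^\nu H_n, \tag{B.3}$$
by (R1). Dominated convergence gives $\mathbb P(X_1>\xi x,X_2>y')=\gamma\Psi_\gamma(\xi x)+o(H_n)$. Also $\gamma\Psi_\gamma(\xi x)=O(H_n)$. Choose $\delta>0$ with $\mathbb P(a_i\ge\delta,b_j\ge\delta)\ge\delta$ for all $(i,j)\in\mathcal E$. Then
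$$\gamma\Psi_\gamma(\xi x)\ge\delta\max_{(i,j)\in\mathcal E}H_{ij}(\xi x/\delta,y/\delta). \tag{B.4}$$
The right-hand side has order $H_n$ by (2.2). Dividing by $\mathbb P(X_2>y')\sim\gamma$ proves (a).

(b) By (a) and (3.1), the conditional tail of $X_1$ is eventually below $p$ at $\lambda x$ and above $p$ at $x/\lambda$. The CoVaR thus lies in $[x/\lambda,\lambda x]$, and $\lambda>1$ is arbitrary.

(c) Fix $\boldsymbol A$. For $a_ib_j>0$, put $B_{ij}=\{a_iZ_i>\xi x,\,b_jZ_j>y\}$. If $k\ne i$ and $a_k>0$, then $k\ne j$ by disjointness. By (2.1), for $L>1$,
$$\mathbb P_{\boldsymbol A}(B_{ij}\cap\{a_kZ_k>\xi x\})\le o(H_n)+H_{kj}(L\xi x/a_k,\,y/b_j). \tag{B.5}$$
Letting $L\to\infty$ shows that the left-hand side is $o(H_n)$. The same holds for a second large term in the other portfolio. Distinct events $B_{ij}$ thus have intersections of probability $o(H_n)$.

The Bonferroni inequalities and (B.3) now give $\gamma\Psi_\gamma(\xi x)/H_n\to h(\xi)$. Pass to a subsequence with $v_n\to v\in(0,h_0)$. By (a), the conditional tail of $X_1$ at $\xi x$, divided by $p$, tends to $h(\xi)/v$. This limit is below $1$ for $\xi>h^{-1}(v)$ and above $1$ for $\xi_0<\xi<h^{-1}(v)$. Since $h^{-1}$ is continuous, the claim follows. ∎

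*Proof of Theorem 3.2.* By Proposition 2.3, every pair of diverging thresholds is $\nu$-regular.

(a) Every $j$ with $\mathbb P(b_j>0)>0$ occurs in a pair $(i,j)\in\mathcal E$, because $\boldsymbol a\ne\boldsymbol0$ almost surely. Inequality (B.4) holds for fixed $x$ as well. Combining it with $H_{ij}\ge\overline F_i\overline F_j$ and Lemma B.1 gives $\liminf_{\gamma\downarrow0}\Psi_\gamma(x)>0$ for every $x$. Hence $x^*=x^*(p,\gamma)\to\infty$ as $\max(p,\gamma)\to0$. By continuity $\Psi_\gamma(x^*)=p$, and Theorem 3.1(a) applies along every sequence of levels.

(b) We claim that, whenever $x\to\infty$, $\gamma\to0$ and $\lambda>1$,
$$\limsup\Psi_\gamma(\lambda x)/\Psi_\gamma(x)<1. \tag{B.6}$$
Applied to $x=x^*$ and $x=x^*/\lambda$, this gives (3.1) and proves (b).

Put $y=y_\gamma$ and $H_n=H(x,y)$. Passing to a subsequence, we may assume that one pair $(i,j)\in\mathcal E$ satisfies $H_{ij}(x,y)\ge H_n/d^2$ throughout. The hypothesis gives, for $(k,j)\in\mathcal E$ and $L>1$,
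$$H_{kj}(Lx',y')\le(L^{-\alpha_k\eta}+o(1))\,H_{kj}(x',y'),\qquad x',y'\to\infty .$$
Fix $\boldsymbol A$ with $a_ib_j>0$. Letting $L\to\infty$ shows that the left-hand side of (B.5), with $\xi=1$, is $o(H_n)$. Therefore
$$\mathbb P_{\boldsymbol A}(x<M_1\le\lambda x,\,M_2>y)\ge(1-\lambda^{-\alpha_i\eta})\,H_{ij}(x/a_i,y/b_j)-o(H_n).$$
By (A.2), $H_{ij}(x/a_i,y/b_j)\asymp H_n$. Fatou's lemma yields $\liminf\gamma(\Psi_\gamma(x)-\Psi_\gamma(\lambda x))/H_n>0$. Since $\gamma\Psi_\gamma(x)\asymp H_n$, (B.6) follows.

(c) The function $f(w)=\log x^*(e^{-w},\gamma)$ is nondecreasing. We have $x^*\to\infty$ and $x^*(p,\gamma)\le\mathrm{VaR}_{p\gamma}(M_1)$. Thus $0\le f\le CT$ on $[\beta_1T-1,\beta_2T+1]$ for small $\gamma$. Fix $\varepsilon\in(0,1)$. By (a), for small $\gamma$ and all $w\ge\beta_1T$,
$$f(w-\varepsilon)\le\log\mathrm{CoVaR}_{e^{-w}|\gamma}(X_1|X_2)\le f(w+\varepsilon).$$
The integral in (c) is therefore at most
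$$\frac1T\int_{\beta_1T}^{\beta_2T}\big(f(w+\varepsilon)-f(w-\varepsilon)\big)\,dw\le2C\varepsilon.\qquad∎$$

## Appendix C: Proofs of Section 4

Put $x_u=\mathrm{VaR}_u(X_1)$ and $J(u,\gamma)=\mathbb P(M_1>x_u,\,M_2>y_\gamma)$. By Lemma B.1, for fixed $\boldsymbol A$ with $a_i,b_j>0$, and as $u,\gamma\to0$,
$$\overline F_i(x_u/a_i)\sim W_iu,\qquad\overline F_j(y_\gamma/b_j)\sim V_j\gamma. \tag{C.1}$$
Also $x_{wu}\sim w^{-1/\alpha}x_u$ for $w>0$. By Theorem 3.1(b) and monotonicity, (4.1) therefore holds if $u\to0$, the thresholds $(x_u,y_\gamma)$ are regular, and
$$\limsup\frac{J(u/w,\gamma)}{p\gamma}<1<\liminf\frac{J(wu,\gamma)}{p\gamma}\qquad\text{for all }w>1. \tag{C.2}$$

*Proof of Theorem 4.1.* For given $u$, $w>0$ and $\boldsymbol A$, put
$$s_i=\overline\Phi^{-1}(\overline F_i(x_{wu}/a_i))\quad(a_i>0),\qquad t_j=\overline\Phi^{-1}(\overline F_j(y_\gamma/b_j))\quad(b_j>0).$$
The event $\{M_1>x_{wu},M_2>y_\gamma\}$ is the union of the events $B_{ij}=\{G_i>s_i,G_j>t_j\}$. Note also that $z/t\to\sqrt\beta$.

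(a) Here $\rho<1$, and $\beta<\infty$ unless $\rho=0$.

*Step 1: the joint tail.* Let $u=\overline\Phi(s)$, where $(s,t)$ satisfies the hypotheses of Lemma A.1, with $s\asymp t$ if $\rho<0$. By Proposition 2.4, $(x_u,y_\gamma)$ is regular. With $K$ formed from the limits $\theta_1,\theta_2$ of that lemma, we claim that
$$J(wu,\gamma)\sim w^{\theta_1}K\,\overline\Phi_\rho(s,t). \tag{C.3}$$
By (C.1) and Lemma A.1(b),
$$\mathbb P_{\boldsymbol A}(B_{ij})/\overline\Phi_\rho(s,t)\to(wW_i)^{\theta_1}V_j^{\theta_2}\,\mathbf 1_{\{\rho_{ij}=\rho\}} .$$

To control intersections, let $\rho_{ij}=\rho$, $k\ne i$ and $a_k>0$. Then $(k,j)\in\mathcal E$, so $\rho_{jk}\le\rho$ and $k\ne j$. Since $l_1+\rho l_2=s$,
$$\mathbb E[G_k\mid G_i=s,G_j=t]=\rho_{ik}l_1+\rho_{jk}l_2\le s-(1-\rho_{ik})l_1 .$$
The regression residual is independent of $(G_i,G_j)$. Given $B_{ij}$, we have $(G_i-s,G_j-t)\to0$ in probability, by Lemma A.1(a) and (A.3). As $s_k=s+o(1)$ and $l_1\to\infty$, it follows that $\mathbb P_{\boldsymbol A}(G_k>s_k\mid B_{ij})\to0$. In the same way, $\rho l_1+l_2=t$ and $l_2\to\infty$ give $\mathbb P_{\boldsymbol A}(G_m>t_m\mid B_{ij})\to0$ for $m\ne j$ with $b_m>0$.

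All intersections of distinct $B_{ij}$ thus have probability $o(\overline\Phi_\rho(s,t))$. Lemma A.1(b) also gives $H(x_u,y_\gamma)=O(\overline\Phi_\rho(s,t))$. The Bonferroni inequalities and the bound (B.3) now prove (C.3).

*Step 2: the level.* Put $p'=\Delta p/(\sigma Kt)$, $z'=\overline\Phi^{-1}(p')$ and $s=\rho t+\sigma z'$. Eventually $1\le\Delta=O(t)$, so $\log(p'/p)=O(\log t)$ and $z'\sim z$. The normal hazard rate exceeds its argument, which gives $|z'-z|=O(\log t/z)\to0$. Hence
$$l_1=z'/\sigma\to\infty,\qquad l_2=(\Delta+o(1))/\sigma\to\infty,\qquad s/t\to\rho+\sigma\sqrt\beta>0 .$$
The ratios $l_1/s$ and $l_2/t$ converge to the stated $\theta_1>0$ and $\theta_2\ge0$. Lemma A.1(a) gives $\overline\Phi_\rho(s,t)\sim(\sigma t/\Delta)\gamma p'=p\gamma/K$. By (C.3), $J(wu,\gamma)\sim w^{\theta_1}p\gamma$ for all $w>0$, which implies (C.2).

(b) Here $\rho>0$, so regularity follows from Proposition 2.4(a). Let $\Delta\le C$ with $C>0$, and put $R=\overline\Phi^{-1}(p\gamma)>t$. For independent standard normal $G',G''$,
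$$p\gamma=\mathbb P(G'>t,G''>z)\le\mathbb P(tG'+zG''>t^2+z^2),$$
so $R^2\ge t^2+z^2$. If $\rho<1$, then eventually $\rho z\ge\sigma t-C\ge0$, and
$$\rho^2R^2\ge\rho^2t^2+(\sigma t-C)^2\ge(t-C)^2 .$$
For a pair with $\rho_{ij}=\rho$, this gives $\mathbb P(G_j>t\mid G_i=R)\ge\overline\Phi(C/\sigma)$. If $\rho=1$, that probability equals $1$. Thus $\liminf\Omega>0$, while $\Omega\le\sum_i\mathbb EW_i=1$.

With $u=p\gamma/\Omega$, we have $u=o(\gamma)$, $s_i=R+o(1)$ and $t_j=t+o(1)$. Let $\Pi_i$ be the conditional probability in the definition of $\Omega$. We claim that, for $a_i>0$,
$$\mathbb P_{\boldsymbol A}(M_2>y_\gamma\mid G_i>s_i)=\Pi_i+o(1).$$
If $b_i>0$, then eventually $s_i>t_i$ by (C.1), and both probabilities equal $1$. If $b_i=0$, write $G_j=\rho_{ij}G_i+N_j$ for $b_j>0$. The $N_j$ have bounded densities and are jointly independent of $G_i$. Given $G_i>s_i$, we have $G_i-R\to0$ in probability. The events $\bigcup_j\{N_j>t_j-\rho_{ij}G_i\}$ and $\bigcup_j\{N_j>t-\rho_{ij}R\}$ therefore differ with conditional probability $o(1)$. This proves the claim.

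By (B.2), the events $\{G_i>s_i\}$ have pairwise intersections of probability $o(u)$. Hence
$$u^{-1}\,\mathbb P_{\boldsymbol A}(M_1>x_{wu},M_2>y_\gamma)=w\sum_iW_i\Pi_i+o(1).$$
By (A.1), the left-hand side is bounded by a constant times $(1\vee\|\boldsymbol A\|)^\nu$. Dominated convergence gives $J(wu,\gamma)=wu(\Omega+o(1))\sim wp\gamma$, which implies (C.2). ∎

*Proof of Corollary 4.2.* Mills' ratio gives
$$\overline\Phi^{-1}(q)^2=2\log(1/q)-\log(4\pi\log(1/q))+o(1),\qquad q\downarrow0 .$$
Thus $t=\sqrt{2T}+o(1)$, $z=\sqrt{2\beta T}+o(1)$ and $\Delta=(\sigma-\rho\sqrt\beta)\sqrt{2T}+o(1)$. Case (a) of Theorem 4.1 applies if $\rho<\rho_\beta$, and case (b) applies otherwise.

(a) Here $p'\sim\theta_2p/K$. So $t^2=2T+\delta_1$ and $z'^2=2\beta T+\delta_2$, where
$$\delta_1=-\log(4\pi T)+o(1),\qquad\delta_2=2\log\frac K{\upsilon\theta_2}-\log(4\pi\beta T)+o(1).$$
Then $tz'=2\sqrt\beta\,T+\sqrt\beta\,\delta_1/2+\delta_2/(2\sqrt\beta)+o(1)$. Since $1/\theta_1=\sigma r/\sqrt\beta$,
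$$s^2=(\rho t+\sigma z')^2=2r^2T+\rho r\,\delta_1+\delta_2/\theta_1+o(1).$$
Insert this in $u\sim e^{-s^2/2}/(r\sqrt{4\pi T})$ and use $\rho r+1/\theta_1-1=\rho\sigma(1+\beta)/\sqrt\beta$.

(b) We have $R=\sqrt{2(1+\beta)T}+o(1)$, so $t-\rho_{ij}R=(\rho_\beta-\rho_{ij})R+o(1)$. Hence $\Pi_i\to\pi_i$ and $\Omega\to\sum_i\mathbb E[W_i\pi_i]$. ∎

*Proof of Corollary 4.4.* Put $\beta_0=(1-\rho)/(1+\rho)$ and $z_0=\sqrt{\beta_0}\,t$. Then $\rho t+\sigma z_0=t$ and $\sigma t=(1+\rho)z_0$. At $\beta=\beta_0$ we have $\theta_1=\theta_2=1/(1+\rho)$; let $K_0$ be the corresponding value of $K$. Apply (C.3) with $s=t$, together with Lemma A.1(a) and Theorem 3.1(a). This gives
$$p_0\sim(1+\rho)K_0\,\overline\Phi(z_0).$$
In particular, $\ell/T\to\beta_0-\beta$.

Suppose first that $\beta\ne\beta_0$. The right-hand side of (4.2) is $\gamma^{-\kappa'/\alpha+o(1)}$ with $\kappa'=\rho+(1+\rho)\beta$. By Theorem 4.1, the left-hand side is $\gamma^{-\kappa/\alpha+o(1)}$. Here $\kappa=(\rho+\sigma\sqrt\beta)^2$ if $\rho\le\rho_\beta$, and $\kappa=1+\beta$ if $\rho\ge\rho_\beta$; the two values agree at $\rho=\rho_\beta$. In these two cases, respectively,
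$$\kappa'-\kappa=\rho(1+\rho)\big(\sqrt\beta-\sqrt{\beta_0}\big)^2\ne0,\qquad\kappa'-\kappa=\rho(1+\beta)-1\ge\rho^{-1}-1>0 .$$
So (4.2) fails.

Now let $\beta=\beta_0$, that is, $\ell=o(T)$. Case (a) of Theorem 4.1 applies, with $p'\sim e^\ell\,\overline\Phi(z_0)$ and $z'\sim z_0$. Put $\delta=z'-z_0$. Mills' ratio gives $z_0\delta+\delta^2/2=-\ell+o(1)$. Since $s=t+\sigma\delta\sim t$,
$$\log\frac\gamma u=\sigma t\delta+\frac{\sigma^2\delta^2}2+o(1)=-(1+\rho)\ell-\frac{\rho(1+\rho)}2\,\delta^2+o(1).$$
Finally, $\delta^2=(1+o(1))\ell^2/(2\beta_0T)+o(1)$ and $\mathrm{VaR}_u(X_1)/\mathrm{VaR}_\gamma(X_1)\sim(\gamma/u)^{1/\alpha}$. Both assertions follow. ∎

*Proof of Proposition 4.5.* Regularity follows from Proposition 2.3.

(a) Let $D(u,\gamma)$ be the left-hand side of the equation, and put $\bar\eta=\max_{i\ne j}\eta_{ij}<1$. By (2.4),
$$w^{1-\bar\eta}D(u,\gamma)\le D(wu,\gamma)\le wD(u,\gamma),\qquad w\ge1. \tag{C.4}$$
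So $D(\cdot,\gamma)$ increases continuously and strictly from $0$ to $\infty$, and the solution $u$ exists and is unique. Since $D(u,\gamma)\ge u\gamma D(1,1)$ for $u,\gamma\le1$, we have $u=O(p)\to0$.

Fix $\boldsymbol A$ and $w>0$, and put $B_{ij}=\{a_iZ_i>x_{wu},\,b_jZ_j>y_\gamma\}$ for $a_ib_j>0$. By (C.1), $\mathbb P_{\boldsymbol A}(B_{ij})\sim\widehat C_{ij}(wW_iu,V_j\gamma)$. Intersecting $B_{ij}$ with another such event forces a third asset to be large, so by (2.5) the intersection has probability $o(\mathbb P_{\boldsymbol A}(B_{ij}))$. Moreover,
$$\widehat C_{ij}(wW_iu,V_j\gamma)\le(1\vee wW_i)(1\vee V_j)\,\widehat C_{ij}(u,\gamma),\qquad\widehat C_{ij}(u,\gamma)\asymp H_{ij}(x_u,y_\gamma).$$
Together with (B.3), these bounds justify dominated convergence, which gives $J(wu,\gamma)=D(wu,\gamma)+o(H(x_u,y_\gamma))$. By Theorem 3.1(a), $J(wu,\gamma)\asymp H(x_u,y_\gamma)$, so $J(wu,\gamma)\sim D(wu,\gamma)$. Now (C.4) implies (C.2).

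(b) Here $u=o(\gamma)$, so $x_{wu}/y_\gamma\to\infty$. Fix $\boldsymbol A$ and $i$ with $a_i>0$. If $b_i>0$, then eventually $a_iZ_i>x_{wu}$ implies $M_2>y_\gamma$. If $b_i=0$, then $\mathbb P_{\boldsymbol A}(a_iZ_i>x_{wu},M_2>y_\gamma)=o(u)$ by (2.5). By (B.2), (A.1) and dominated convergence,
$$J(wu,\gamma)\sim wu\sum_i\mathbb E[W_i;\,b_i>0]=wp\gamma,$$
which implies (C.2). ∎
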